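# Linear Stochastic Approximation: How Far Does Iterate Averaging Go Without Independence?

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares regression with i.i.d. data, constant stepsize averaged linear stochastic approximation has a variance term of order $\sigma^2d/t$, whatever the feature covariance. We ask whether this survives when independence is weakened to a martingale difference condition, and show that it does not. We consider well-specified problems with features in the unit ball, noise bounded by $\sigma$, and a feature second moment matrix that stays fixed conditionally on the past.

For every stepsize $\alpha\in(0,1]$, the smallest constant $C$ in a uniform variance bound $\sigma^2C/(t+1)$ is exactly $\sum_{i=1}^d(1-\alpha/2)^{-i}$. For i.i.d. data it is $d/(1-\alpha/2)$. The loss is already visible at polynomial horizons: for fixed $\alpha$, fixed non-integer $p>0$ and large $d$, the worst-case variance after $d^p$ samples is $\sigma^2(\alpha/2)^{\lceil p\rceil}$ up to absolute constants. Finally, over all deterministic stepsize sequences in $[0,1]$ and convex averaging weights, the best uniform $O(1/t)$ guarantee is worse than the i.i.d. one by a factor of order $d/\log d$. Ridge regression keeps the i.i.d. rate on the same class, up to a logarithm in the bias term.

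## 1 Introduction

Many estimation problems amount to solving $A\theta=b$ from a stream of noisy observations $(A_t,b_t)$ of $(A,b)$. *Linear stochastic approximation* (LSA) does this through the update

$$\theta_t=\theta_{t-1}+\alpha_t(b_t-A_t\theta_{t-1}).\tag{1}$$

In least squares regression (LS), $A_t=x_tx_t^\top$ and $b_t=y_tx_t$. Bach and Moulines [1] proved that, for i.i.d. data with $\|x_t\|\le1$ and noise level $\sigma$, a constant stepsize and iterate averaging give an expected squared prediction error of order

$$\frac{\|\theta_0-\theta_*\|^2+\sigma^2d}{t}.\tag{2}$$

Neither the stepsize nor the bound depends on the spectrum of $A$.

Lakshminarayanan and Szepesvári [6] asked which properties of LS are responsible for (2). Working with $A_t=A$, they isolated three: $A$ is symmetric positive definite, the error is measured in the $A$-norm, and the noise is *structured*, meaning that its covariance is dominated by $A$. They also observed that their general results need only that $A_t-A$ and $b_t-b$ be martingale differences. This suggests that the same three properties should yield (2) for LS under martingale noise.

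We show that they do not. The results of [6] are unaffected, but (2) depends on a further property, which the case $A_t=A$ cannot reveal. When the features may react to earlier noise, the bound fails, even though all three properties hold conditionally at every step. We call such dependence *feedback*. Our results, all for bounded, well-specified problems and stepsizes at most one, are the following.

1. **Instance Dependent Bounds** (Section 3): We bound the variance of the averaged iterate through one noise amplification factor per eigenvector of $A$. These factors obey a family of linear inequalities (Theorem 1).

2. **Problem Landscape** (Section 4): We find the exact worst-case constant of the $1/t$ variance term. It is linear in $d$ without feedback and exponential in $d$ with feedback (Theorem 2). For a fixed stepsize $\alpha$, fixed $\varepsilon$ and $d\to\infty$, bringing the worst-case variance below $\varepsilon\sigma^2$ takes $d^{\,\log(1/\varepsilon)/\log(2/\alpha)+O(1)}$ samples (Theorem 3, Corollary 4). Ridge regression needs $O(d/\varepsilon)$ samples on the same class (Proposition 5).

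3. **Universal Stepsizes** (Section 5): No deterministic stepsize sequence with deterministic convex averaging restores (2), even when the horizon is known. The best uniform guarantee is (2) multiplied by $\Theta(d/\log d)$ (Theorem 6).

Related work is discussed in Section 6, and all proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^\top Ax$, and $\preceq$ for the positive semidefinite order. The standard basis is $u_1,\dots,u_d$ and $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, the vector $x_S$ is the projection of $x$ onto the coordinates in $S$, and $S^c=[d]\setminus S$. Logarithms are natural, with base $\mathrm e$. Throughout, $\beta=\alpha/2$.

## 2 Problem Setup and Examples

Fix $d\ge1$ and $\sigma>0$. An *instance* is a process $\{(x_t,y_t)\}_{t\ge1}$ in $\mathbb R^d\times\mathbb R$, adapted to a filtration $(\mathcal F_t)$, with $y_t=\langle x_t,\theta_*\rangle+\xi_t$.

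**Assumption 1.**

1. *$\|x_t\|\le1$ and $\mathbf E[x_tx_t^\top\mid\mathcal F_{t-1}]=A$ for all $t$, where $A$ is a nonrandom positive definite matrix.*
2. *$|\xi_t|\le\sigma$ and $\mathbf E[\xi_t\mid\mathcal F_{t-1},x_t]=0$ for all $t$.*

Under this assumption $A_t-A$ and $b_t-A\theta_*$ are bounded martingale differences. Moreover,
$$\mathbf E[\xi_t^2x_tx_t^\top\mid\mathcal F_{t-1}]\preceq\sigma^2A,\qquad \mathbf E[\|x_t\|^2x_tx_t^\top\mid\mathcal F_{t-1}]\preceq A.$$
These are the conditional versions of the two moment assumptions of [1].

The *constant stepsize averaged least-mean-square* (CALMS) algorithm starts from a deterministic $\theta_0$ and computes
$$\theta_t=\theta_{t-1}+\alpha\big(y_t-\langle x_t,\theta_{t-1}\rangle\big)x_t,\qquad \hat\theta_t=\frac1{t+1}\sum_{s=0}^t\theta_s,$$
with $\alpha\in(0,1]$. Let $e_t=\theta_t-\theta_*$ and $\hat e_t=\hat\theta_t-\theta_*$. We compare three classes, $\mathrm{IID}\subset\mathrm{OL}\subset\mathrm{FB}$:

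- FB (feedback) contains all instances satisfying Assumption 1.
- OL (open loop) requires in addition that $\mathbf E[\xi_t\mid(x_s)_{s\ge1},\xi_1,\dots,\xi_{t-1}]=0$.
- IID requires in addition that the pairs $(x_t,y_t)$ are i.i.d.

The *worst-case variance* over a class $\mathcal P$ is the error that remains when the algorithm starts at the solution:
$$V_t(\mathcal P)=\sup_{P\in\mathcal P}\mathbf E_P\big[\|\hat e_t\|_A^2\big]\qquad\text{with }\theta_0=\theta_*.$$
The instances in our lower bounds depend on the stepsizes. Their noise is always a sequence of fresh, fair $\pm\sigma$ signs.

**Example 1** (Dependent features). Suppose that the features satisfy Assumption 1.1 and that the noise is an i.i.d., centered sequence, bounded by $\sigma$ and independent of the whole feature process. Then the instance is in OL, however strongly the features depend on one another. If the law of $x_t$ is instead allowed to depend on $\theta_{t-1}$, with its second moment held at $A$, the instance is in FB.

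**Example 2** (Linear value estimation). TD(0) with discount $\gamma\in[0,1)$ is (1) with $A_t=\phi_t(\phi_t-\gamma\phi_t')^\top$ and $b_t=r_t\phi_t$. Given an instance in FB, let $\phi_t=\phi'_t=x_t$ and $r_t=(1-\gamma)y_t$. The second-order feature stationarity condition of [6] holds, and averaged TD(0) with stepsize $\alpha$ is CALMS with stepsize $(1-\gamma)\alpha$. With this change of stepsize, our lower bounds for CALMS apply to averaged TD(0) under martingale noise.

## 3 Instance Dependent Bounds

We work in an eigenbasis, so that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\sum_i\lambda_i\le1$. Let $\delta_s=\xi_s-\langle x_s,e_{s-1}\rangle$ be the residual at step $s$, and put
$$m_i(s)=\mathbf E[e_{s,i}^2],\qquad g_i(s)=\mathbf E[\delta_s^2x_{s,i}^2].$$
The label noise contributes at most $\sigma^2\lambda_i$ to $g_i(s)$. The rest comes from the error of the iterate itself. For a horizon $t\ge1$, define the *amplification factor* of coordinate $i$ by
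$$h_i=\frac1{\sigma^2\lambda_it}\sum_{s=1}^tg_i(s).$$
For $S\subseteq[d]$ write $\lambda(S)=\sum_{i\in S}\lambda_i$, $h(S)=\sum_{i\in S}h_i$ and $D(S)=\sum_{i\in S}\lambda_ih_i$.

**Theorem 1.** *Let Assumption 1 hold, $\alpha\in(0,1]$, $t\ge1$ and $\theta_0=\theta_*$. Then*
$$\mathbf E\|\hat e_t\|_A^2\le\frac{\sigma^2}{t+1}\sum_{i=1}^dh_i\min\{1,\alpha\lambda_it\},\tag{3}$$
*and for all $S\subseteq U\subseteq[d]$,*
$$D(S)\le\lambda(S)\big(1+\beta h(U^c)\big)+\beta D(U).\tag{4}$$

Inequality (4) limits how much error the coordinates can pass to one another. Without feedback much more is true: every $h_i$ is at most $1/(1-\beta)$. With feedback, the upper bounds that follow from (3) and (4) turn out to be sharp.

## 4 Problem Landscape

We begin with the best constant in a uniform $1/t$ bound. Define
$$C_{\mathrm{IID}}=C_{\mathrm{OL}}=\frac d{1-\beta},\qquad C_{\mathrm{FB}}=\sum_{i=1}^d\frac1{(1-\beta)^i}=\frac{(1-\beta)^{-d}-1}{\beta}.$$

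**Theorem 2** (Exact Constants). *Let $d\ge1$, $\alpha\in(0,1]$ and $\mathcal P\in\{\mathrm{IID},\mathrm{OL},\mathrm{FB}\}$. Then*
$$\sup_{t\ge1}\,(t+1)V_t(\mathcal P)=\lim_{t\to\infty}(t+1)V_t(\mathcal P)=\sigma^2C_{\mathcal P}.$$
*For every instance in $\mathcal P$, every $\theta_0$ and every $t\ge1$,*
$$\mathbf E\|\hat e_t\|_A^2\le\frac1{t+1}\left(\frac{\|e_0\|}{\sqrt\alpha}+\sigma\sqrt{C_{\mathcal P}}\right)^2.\tag{5}$$

For the stepsize $\alpha=1/4$ used in [1], feedback changes the constant from $8d/7$ to $8((8/7)^d-1)$. For $\alpha=1$ it changes $2d$ to $2^{d+1}-2$. Since $C_{\mathrm{OL}}=C_{\mathrm{IID}}$, dependence among the features alone costs nothing.

The hard instance has $\lambda_1\gg\lambda_2\gg\dots\gg\lambda_d$. A feature that probes coordinate $i$ is aligned with the current error in the first $i$ coordinates. Such features are rare compared with those that probe earlier coordinates, so their effect on the second moment can be compensated. Coordinate $i$ then receives the error of the first $i$ coordinates as extra noise, and its own error is passed on in turn. This gives $h_i\approx(1-\beta)^{-i}$.

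That instance needs a very long time to build up its error. The next result describes shorter horizons.

**Theorem 3** (Finite Horizons). *Let $\alpha\in(0,1]$ and let $d,k,t\ge1$ be integers.*

*i) We have*
$$V_t(\mathrm{FB})\le\sigma^2\left(11\beta^k+\frac{(1+\alpha d)^{k-1}-1}{\beta t}\right).$$

*ii) If $4\le\big(\frac{\alpha t}{4k}\big)^{1/k}\le\frac d{2k^2}$, then*
$$V_t(\mathrm{FB})\ge\frac{\sigma^2\beta^k}{200}.$$

The instance for part *ii)* has $k$ blocks of coordinates. Each block hands about a fraction $\beta$ of its prediction error to the next. The next block relaxes more slowly, by a factor of up to $d/(2k^2)$. The last block is slow enough that averaging over $t$ steps does not remove its error.

Let $T(\varepsilon)$ be the smallest $T\ge1$ such that $V_t(\mathrm{FB})\le\varepsilon\sigma^2$ for all $t\ge T$.

**Corollary 4.** *Fix $\alpha\in(0,1]$.*

*i) For every non-integer $p>0$ and all sufficiently large $d$,*
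$$\tfrac1{200}\,\sigma^2\beta^{\lceil p\rceil}\le V_{\lfloor d^p\rfloor}(\mathrm{FB})\le12\,\sigma^2\beta^{\lceil p\rceil}.$$

*ii) For fixed $\varepsilon\in(0,1)$, let $q=\log(1/\varepsilon)/\log(2/\alpha)$. As $d\to\infty$, every limit point of $\log T(\varepsilon)/\log d$ lies in $[q-9,\,q+4]$.*

In this regime, multiplying the sample size by $d$ improves the worst-case error by only a constant factor. The next result shows that the loss is due to the algorithm and is not inherent in the class.

**Proposition 5.** *Let $\rho=\log(3dt^2)$ and let $\tilde\theta_t$ minimize $\sum_{s\le t}(y_s-\langle x_s,\theta\rangle)^2+\rho\|\theta-\theta_0\|^2$. For every instance in $\mathrm{FB}$ and every $t\ge1$,*
$$\mathbf E\|\tilde\theta_t-\theta_*\|_A^2\le\frac{5\rho\|e_0\|^2+9\sigma^2d}t.$$

## 5 Universal Stepsizes under Feedback

A smaller stepsize reduces $C_{\mathrm{FB}}$ but increases the bias term in (5). One may hope to escape this trade-off by varying the stepsize or changing the average.

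A *rule* specifies, for each horizon $t$, deterministic stepsizes $\alpha_1,\dots,\alpha_t\in[0,1]$ and deterministic weights $w_0,\dots,w_t\ge0$ that sum to one. All of these may depend on $d$, $\sigma$ and $t$. The rule runs (1) and outputs $\bar\theta_t=\sum_sw_s\theta_s$. This covers the last iterate, tail averages and moving averages, with decaying or cyclic stepsizes. A rule *achieves* $(c_{\rm b},c_{\rm v})\in(0,\infty)^2$ if there are infinitely many $t$ for which
$$\mathbf E\|\bar\theta_t-\theta_*\|_A^2\le\frac{c_{\rm b}\|e_0\|^2+c_{\rm v}\sigma^2}t\tag{6}$$
holds for every instance in FB and every $\theta_0$.

**Theorem 6.** *If a rule achieves $(c_{\rm b},c_{\rm v})$ in dimension $d$, then*
$$c_{\rm v}\ge\frac1{(216\,c_{\rm b})^2}\exp\left(\frac{d-1}{54\,c_{\rm b}}\right).$$
*For $d\ge2$, the infimum $C_*$ of all $C$ such that some rule achieves $(C,Cd)$ satisfies*
$$\frac{d-1}{54\log(216^2d^4)}\le C_*\le\frac{4d}{\log d}.$$
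*CALMS with $\alpha=(\log d)/(2d)$ satisfies (6) for all $t\ge1$ with $(c_{\rm b},c_{\rm v})=(C,Cd)$ and $C=4d/\log d$.*

On IID and OL, the choice $\alpha=1$ in (5) gives $C=4$. On FB, every rule with a dimension-free bias constant has an exponential variance constant. Among all rules, a constant stepsize with uniform averaging still gives the best order of $C$, once the stepsize is scaled down with the dimension.

## 6 Related Work

**Analysis with independent data:** The martingale representation (9) of the averaged error goes back to Polyak and Juditsky [10]. The splitting into bias and variance, and the bias term in (5), are from Bach and Moulines [1]. The upper bound for IID is standard. Our proof for OL applies the covariance bound used by Jain et al. [3] conditionally on the features. The comparison of problem classes and the question of universal stepsizes come from Lakshminarayanan and Szepesvári [6].

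Kobeissi and Berthier [5] recently extended (2) to TD(0) with i.i.d. on-policy samples, with a variance term that is linear in $d$ and free of the condition number. By Example 2 and Theorem 2, no such bound holds under martingale noise with a dimension-independent stepsize in $(0,1]$.

**SGD with dependent data:** The closest lower bounds we know are those of Nagaraj et al. [9]. For Markov data, they show that constant stepsize SGD can be asymptotically biased, and that its variance can be inflated in proportion to the mixing time. Assumption 1 excludes both of these effects: the mean iterate follows gradient descent exactly, and $C_{\mathrm{OL}}=C_{\mathrm{IID}}$. The loss found here therefore has a different cause.

Shen, Zhang and Zhou [11] give positive results for SGD under martingale-type dependence with conditionally sub-Gaussian features. Our question concerns bounds that are uniform over all covariance matrices and all bounded feature laws.

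**Adaptive designs:** Steering covariates with past noise is a known way to obtain lower bounds. See Lattimore [7], Khamaru et al. [4], Lin et al. [8] and Chen et al. [2]. Those works concern confidence bounds, estimation of single coordinates and self-normalized sums, and they allow the conditional second moment of the design to change. Here it cannot change, and the estimation problem remains easy (Proposition 5).

**Conclusion:** Symmetry, the $A$-norm and structured noise do not suffice for (2) once $A_t$ is random and the noise is only a martingale difference. We determined the cost of feedback exactly for the uniform variance constant, and up to absolute constants both at horizons $d^p$ with non-integer $p$ and for optimally tuned rules. Our lower bounds concern mean squared error. They do not cover data-dependent stepsizes, signed averaging weights or momentum.

## A Proofs for Section 3

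### A.1 Error recursion

We first allow arbitrary deterministic stepsizes $\alpha_s\in[0,1]$. We have $e_s=e_{s-1}+\alpha_s\delta_sx_s$ and $\mathbf E[\delta_sx_s\mid\mathcal F_{s-1}]=-Ae_{s-1}$. Using also Assumption 1.2,
$$m_i(s)=(1-2\alpha_s\lambda_i)m_i(s-1)+\alpha_s^2g_i(s),\tag{7}$$
$$g_i(s)=\mathbf E[\xi_s^2x_{s,i}^2]+\mathbf E[\langle x_s,e_{s-1}\rangle^2x_{s,i}^2].\tag{8}$$

The vectors $\zeta_s=\delta_sx_s+Ae_{s-1}$ are martingale differences, and $e_s=(I-\alpha_sA)e_{s-1}+\alpha_s\zeta_s$. For a constant stepsize and $e_0=0$, unrolling gives
$$(t+1)\hat e_t=\sum_{s=1}^tA^{-1}\big(I-(I-\alpha A)^{t-s+1}\big)\zeta_s.$$
Hence
$$(t+1)^2\,\mathbf E\|\hat e_t\|_A^2=\sum_{s=1}^t\sum_{i=1}^d\big(1-(1-\alpha\lambda_i)^{t-s+1}\big)^2\,\frac{\mathbf E\zeta_{s,i}^2}{\lambda_i}.\tag{9}$$

Since $\zeta_s$ is the conditionally centered version of $\delta_sx_s$, we always have $\mathbf E\zeta_{s,i}^2\le g_i(s)$. If $\|x_s\|\in\{0,1\}$, then $\mathbf P(x_s\ne0\mid\mathcal F_{s-1})=\operatorname{tr}A$. Cauchy–Schwarz applied to the conditional mean then gives
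$$\mathbf E\zeta_{s,i}^2\ge(1-\operatorname{tr}A)\,g_i(s).\tag{10}$$

### A.2 Proof of Theorem 1

Since $0<\alpha\lambda_i\le1$, the squared factor in (9) is at most $\min\{1,\alpha\lambda_it\}$. This proves (3).

Next, sum (7) over $s\le t$ and use $m_i(0)=0\le m_i(t)$ to get
$$\sum_{s=1}^tm_i(s-1)\le\beta\sigma^2t\,h_i.\tag{11}$$
Let $S\subseteq U$, $\|x\|\le1$ and $e\in\mathbb R^d$. Then
$$\|x_S\|\,|\langle x,e\rangle|\le\|x_{U^c}\|\cdot\big(\|x_S\|\,\|e_{U^c}\|\big)+\|x_S\|\cdot|\langle x,e_U\rangle|.$$
The sets $S$ and $U^c$ are disjoint, so $\|x_{U^c}\|^2+\|x_S\|^2\le1$. By Cauchy–Schwarz in $\mathbb R^2$,
$$\|x_S\|^2\langle x,e\rangle^2\le\|x_S\|^2\|e_{U^c}\|^2+\langle x,e_U\rangle^2.$$

The right-hand side is quadratic in $x$, so its conditional expectation is determined by $A$. With $x=x_s$ and $e=e_{s-1}$, equation (8) yields
$$\sum_{i\in S}g_i(s)\le\sigma^2\lambda(S)+\lambda(S)\sum_{j\notin U}m_j(s-1)+\sum_{j\in U}\lambda_jm_j(s-1).$$
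Summing over $s$, applying (11) and dividing by $\sigma^2t$ gives (4). ∎

## B Proofs for Section 4

### B.1 The ladder instance

For $\omega\in(0,1/4]$, call a spectrum an *$\omega$-ladder* if $0<\lambda_j\le\omega\lambda_{j-1}$ for all $j\in[d]$, where $\lambda_0=1$. In that case $\operatorname{tr}A\le2\omega$.

**Lemma 7.** *Fix $d$ and $\kappa\in(0,1)$, and let $\omega$ be sufficiently small in terms of $d$ and $\kappa$. For every $\omega$-ladder and every $e\in\mathbb R^d$, there is a finitely supported random vector $x$ with $\|x\|\in\{0,1\}$, $\mathbf E[xx^\top]=A$ and*
$$\mathbf E[\langle x,e\rangle^2x_i^2]\ge\kappa\lambda_i\|e_{[i]}\|^2\qquad\text{for all }i\in[d].$$

*Proof.* Choose $\eta\in(0,1)$ with $(1-\eta)(1-\eta^2)\ge\kappa$. We first find, for each $i$, a unit vector $v_i$ supported on $[i]$ such that
$$|v_{i,i}|\ge\eta,\qquad\langle v_i,e\rangle^2\ge(1-\eta^2)\|e_{[i]}\|^2.$$
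Let $f=e_{[i]}/\|e_{[i]}\|$, or $f=u_i$ if $e_{[i]}=0$. If $|f_i|\ge\eta$, take $v_i=f$. Otherwise $f=f'\cos\varphi\pm u_i\sin\varphi$, where $f'$ is a unit vector supported on $[i-1]$ and $0\le\varphi<\arcsin\eta$. Obtain $v_i$ by replacing $\varphi$ with $\arcsin\eta$. Its angle with $f$ is at most $\arcsin\eta$, which gives the second property.

Let $p_i=(1-\eta)\lambda_i/v_{i,i}^2$, and let $Z$ be the matrix with columns $\sqrt{p_i}\,A^{-1/2}v_i$. It is upper triangular, with diagonal entries $\pm\sqrt{1-\eta}$. For $j<i$,
$$|Z_{ji}|\le\sqrt{1-\eta}\,\sqrt\omega\,|v_{i,j}|/\eta.$$
Bounding the off-diagonal part by its Frobenius norm gives $\|Z\|\le\sqrt{1-\eta}\,(1+\sqrt{d\omega}/\eta)$, which is at most one for small $\omega$. Hence
$$A-\sum_ip_iv_iv_i^\top=A^{1/2}(I-ZZ^\top)A^{1/2}\succeq0.$$

Give mass $p_i$ to $v_i$. Take an orthonormal eigenbasis of the remainder above, and give each of its vectors mass equal to its eigenvalue. The total mass is $\operatorname{tr}A<1$, and we put the rest at zero. Then $\mathbf E[xx^\top]=A$, and
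$$\mathbf E[\langle x,e\rangle^2x_i^2]\ge p_iv_{i,i}^2\langle v_i,e\rangle^2\ge\kappa\lambda_i\|e_{[i]}\|^2.\qquad∎$$

Given a stepsize sequence, the *ladder instance* is defined recursively from $e_0=0$. At step $s$:

1. Draw $x_s$ from the law in Lemma 7 with $e=e_{s-1}$.
2. Draw an independent fair sign $\xi_s=\pm\sigma$.
3. Set $e_s=e_{s-1}+\alpha_s\delta_sx_s$.

A finite stepsize sequence is extended by zeros. There are finitely many histories at each time, so no measurability issue arises. The instance is in FB, and (8) gives
$$g_i(s)\ge\lambda_i\Big(\sigma^2+\kappa\sum_{j\le i}m_j(s-1)\Big).\tag{12}$$

The next lemma provides the lower bounds in both Theorem 2 and Theorem 6.

**Lemma 8.** *Fix $d$, $\kappa\in(0,1)$ and $\beta_0\in(0,1/2]$. For every sufficiently small $\omega>0$ there is $L>0$ with the following property. Let $0\le i\le d$, and take an $\omega$-ladder with $\lambda_j=\omega^j$ for $j\le i$. Let $\alpha_1,\dots,\alpha_r\in[0,1]$ satisfy*
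$$Q:=\sum_{s=1}^r\alpha_s^2\ge\max\Big\{L,\ 2\beta_0\sum_{s=1}^r\alpha_s\Big\}.$$
*Then, for every $l\in[d]$ with $l\ge i$, the ladder instance satisfies*
$$\sum_{s=1}^r\alpha_s^2g_l(s)\ge\kappa\sigma^2\lambda_l\,(1-\kappa^2\beta_0)^{-i}\,Q.$$

*Proof.* Dividing $m_j$ and $g_j$ by $\sigma^2$, we may take $\sigma=1$. Put $\iota=(1-\kappa)/d$ and
$$n_j(s)=m_j(s)+\iota,\qquad H_j(s)=\kappa\Big(1+\sum_{j'=1}^{j}n_{j'}(s-1)\Big),$$
so that $H_0=\kappa$. By (12), $g_j(s)\ge\lambda_jH_j(s)$. For a sequence $(f_s)$, write $\operatorname{av}f=Q^{-1}\sum_{s\le r}\alpha_s^2f_s$.

Fix $j\in[i]$, and let $\lambda=\lambda_j$ and $z_s=n_j(s-1)/H_j(s)\in(0,1/\kappa)$. By (7),
$$\frac{n_j(s)}{n_j(s-1)}\ge1-2\alpha_s\lambda+\frac{\alpha_s^2\lambda}{z_s}\ge(1-2\alpha_s\lambda)\Big(1+\frac{\alpha_s^2\lambda}{z_s}\Big)\ge(1-2\lambda)^{\alpha_s}\Big(1+\frac\lambda{z_s}\Big)^{\alpha_s^2}.$$
The last step uses $(1+x)^a\le1+ax$ for $a\in[0,1]$ and $x>-1$.

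Summing (7) and (8) over the coordinates shows that $\mathbf E\|e_s\|^2\le\mathbf E\|e_{s-1}\|^2+\alpha_s^2$. Hence $n_j(r)/n_j(0)\le1+Q/\iota$. Taking logarithms above and summing over $s$, we obtain
$$\operatorname{av}\log\Big(1+\frac\lambda z\Big)\le\frac1{2\beta_0}\log\frac1{1-2\lambda}+\frac{\log(1+Q/\iota)}Q.\tag{13}$$

Choose $\omega$ so small that, for all $\lambda\in(0,\omega]$,
$$\frac1{2\beta_0}\log\frac1{1-2\lambda}<\log\Big(1+\frac\lambda{\kappa\beta_0}\Big).$$
This is possible because both sides vanish at zero, with derivatives $1/\beta_0<1/(\kappa\beta_0)$. Then choose $L$ so that the right-hand side of (13) is at most $\log(1+\lambda/(\kappa\beta_0))$ for all $Q\ge L$ and all $\lambda\in\{\omega,\dots,\omega^d\}$.

The map $z\mapsto\log(1+\lambda/z)$ is convex and strictly decreasing, so Jensen's inequality gives $\operatorname{av}z\ge\kappa\beta_0$. Since $H_{j-1}(s)/H_j(s)=1-\kappa z_s$, a second application gives
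$$\operatorname{av}\log(H_j/H_{j-1})\ge-\log(1-\kappa^2\beta_0).$$
Summing over $j\in[i]$,
$$\operatorname{av}H_i\ge\exp(\operatorname{av}\log H_i)\ge\kappa(1-\kappa^2\beta_0)^{-i}.$$
Finally, $g_l\ge\lambda_lH_l\ge\lambda_lH_i$ for $l\ge i$. ∎

### B.2 Proof of Theorem 2

We take $e_0=0$ until the last step.

**Upper Bound for FB:** Relabel the coordinates so that $h_1\le\dots\le h_d$. Apply (4) with $S=U=\{i,\dots,d\}$. Since $D(S)\ge h_i\lambda(S)$,
$$(1-\beta)h_i\le1+\beta\sum_{j<i}h_j.$$
As $1+\beta\sum_{j=1}^{i-1}(1-\beta)^{-j}=(1-\beta)^{-(i-1)}$, induction gives $h_i\le(1-\beta)^{-i}$. Now (3) gives $(t+1)V_t(\mathrm{FB})\le\sigma^2C_{\mathrm{FB}}$.

**Lower Bound for FB:** Take the ladder instance with $\lambda_j=\omega^j$ and constant stepsize $\alpha$. Let $r=t-\lceil\sqrt t\rceil$. For large $t$, Lemma 8 with $\beta_0=\beta$ and $l=i$ gives, for every $i\in[d]$,
$$\sum_{s\le r}\frac{g_i(s)}{\lambda_i}\ge\kappa\sigma^2(1-\kappa^2\beta)^{-i}\,r.$$
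As $t\to\infty$, the squared factors in (9) tend to one uniformly in $s\le r$. By (10),
$$\liminf_{t\to\infty}\,(t+1)V_t(\mathrm{FB})\ge(1-2\omega)\kappa\sigma^2\sum_{i=1}^d(1-\kappa^2\beta)^{-i}.$$
Let $\omega\to0$ and then $\kappa\to1$.

**Upper Bound for OL:** Let $X_s=\mathbf E[e_se_s^\top\mid(x_n)_{n\ge1}]$ and $c=\sigma^2\alpha/(2-\alpha)$. We have $X_0=0$. If $X_{s-1}\preceq cI$, the open loop condition removes the cross terms in $X_s$, and
$$X_s\preceq c(I-\alpha x_sx_s^\top)^2+\alpha^2\sigma^2x_sx_s^\top\preceq cI-\big(c\alpha(2-\alpha)-\alpha^2\sigma^2\big)x_sx_s^\top=cI.$$
By (8), $g_i(s)\le\lambda_i(\sigma^2+c)=\lambda_i\sigma^2/(1-\beta)$. Thus $h_i\le1/(1-\beta)$, and (3) gives the bound.

**Lower Bound for IID:** Let $x_s$ equal each $u_i$ with probability $\lambda<1/d$, and zero otherwise. Let the noise be independent $\pm\sigma$ signs. Then $g_i(s)=\lambda(\sigma^2+m_i(s-1))$. By (7), $m_i(s)\to c$, so $g_i(s)\to\lambda\sigma^2/(1-\beta)$. By (9) and (10),
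$$\liminf_{t\to\infty}\,(t+1)V_t(\mathrm{IID})\ge(1-d\lambda)\frac{\sigma^2d}{1-\beta}.$$
Let $\lambda\to0$. Since $\mathrm{IID}\subset\mathrm{OL}$, this settles both classes.

**General Initial Point:** Write $e_s=e_s'+e_s''$. Here $e_s''$ is the error of the run started at $\theta_*$ on the same data, while $e_0'=e_0$ and $e_s'=(I-\alpha x_sx_s^\top)e_{s-1}'$. Then
$$\|e_s'\|^2\le\|e_{s-1}'\|^2-\alpha\langle x_s,e_{s-1}'\rangle^2,$$
so $\sum_{s\ge0}\mathbf E\|e_s'\|_A^2\le\|e_0\|^2/\alpha$. By convexity, the average of $e_0',\dots,e_t'$ has mean squared $A$-norm at most $\|e_0\|^2/(\alpha(t+1))$. Minkowski's inequality gives (5). ∎

### B.3 Proof of Theorem 3

**Upper Bound:** Let $U_0=[d]$ and define recursively
$$G_j=1+\beta h(U_j^c),\qquad U_{j+1}=\{i\in U_j:h_i>kG_j\}.$$
We claim that
$$D(U_{k-1})\le2\mathrm e\,\beta^{k-1},\qquad G_{k-1}\le(1+\alpha d)^{k-1}.\tag{14}$$
Taking $S=U=[d]$ in (4) gives $D(U_0)\le1/(1-\beta)\le2$. Since $G_0=1$, this proves (14) for $k=1$.

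Let $k\ge2$. By definition, $G_j\lambda(U_{j+1})\le D(U_{j+1})/k$. So (4) with $S=U_{j+1}$ and $U=U_j$ gives
$$D(U_{j+1})\le\tfrac k{k-1}\,\beta D(U_j).$$
Iterating $k-1$ times proves the first claim.

For the second, let $d_j=|U_j\setminus U_{j+1}|$. Then $G_{j+1}\le G_j(1+\beta kd_j)$ and $\sum_jd_j\le d$. The inequality of arithmetic and geometric means gives
$$G_{k-1}\le\Big(1+\frac{\beta kd}{k-1}\Big)^{k-1}\le(1+\alpha d)^{k-1}.$$

Now split the sum in (3) between $U_{k-1}$ and its complement:
$$\mathbf E\|\hat e_t\|_A^2\le\sigma^2\Big(\alpha D(U_{k-1})+\frac{G_{k-1}-1}{\beta t}\Big).$$
Part *i)* follows from (14), since $4\mathrm e<11$.

**Lower Bound, the Instance:** Let
$$R=\Big(\frac{\alpha t}{4k}\Big)^{1/k},\qquad\ell=\lceil kR\rceil,\qquad\mu_j=\frac1{2kR^j}\quad(j\in[k]).$$
Thus $\alpha\mu_kt=2$ and $t\ge16$. Since $k(\ell+1)\le2k^2R\le d$, we can choose $k$ disjoint blocks of $\ell+1$ coordinates each. Let $\Pi_j$ be the projection onto block $j$. Define $a,b>0$ by
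$$a^2=\frac R{R+\ell},\qquad b^2=\frac\ell{R+\ell}\ge\frac k{k+1}.$$

Given $e_{s-1}$, choose a unit vector $v_j$ in block $j$ with $\Pi_je_{s-1}=\|\Pi_je_{s-1}\|v_j$. Let $P_j=\Pi_j-v_jv_j^\top$. Let $z_j$ be a uniformly random element of an orthonormal basis of the range of $P_j$, multiplied by a fair sign. Conditionally on the past, $z_j$ has mean zero and second moment $P_j/\ell$, and it is orthogonal to $e_{s-1}$. Draw
$$x_s=\begin{cases}z_1&\text{with probability }\ell\mu_1,\\ av_{j-1}+bz_j&\text{with probability }(R+\ell)\mu_j,\quad2\le j\le k,\\ v_k&\text{with probability }\mu_k.\end{cases}$$

These are unit vectors. The three lines contribute $\mu_1P_1$, $\mu_{j-1}v_{j-1}v_{j-1}^\top+\mu_jP_j$ and $\mu_kv_kv_k^\top$ to the conditional second moment. The total is $\sum_j\mu_j\Pi_j$, whatever the past. The probabilities sum to
$$(\ell+1)\sum_j\mu_j<\frac{kR+2}{2k(R-1)}\le1.$$
Use the remaining probability to draw each coordinate vector outside the blocks with a fixed small positive probability, and set $x_s=0$ otherwise. Let $\xi_s=\pm\sigma$ be a fresh fair sign. This instance is in FB.

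**Lower Bound, the Error:** Put $M_j(s)=\mathbf E\|\Pi_je_s\|^2$ and $N_j(s)=\mathbf E[\delta_s^2\|P_jx_s\|^2]$, where $P_j$ is the projection chosen at step $s$. From the law of $x_s$,
$$N_1(s)\ge\sigma^2\ell\mu_1\ge\frac{\sigma^2}2,\qquad N_{j+1}(s)\ge(R+\ell)\mu_{j+1}a^2b^2M_j(s-1)=b^2\mu_jM_j(s-1).$$
From (7), $M_j(s)\ge(1-2\alpha\mu_j)M_j(s-1)+\alpha^2N_j(s)$.

Let $\tau_1,\dots,\tau_{k-1}$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $2\alpha\mu_j$. Unrolling the last inequality gives
$$N_{j+1}(s)\ge\beta b^2\sum_{l=1}^{s-1}\mathbf P(\tau_j=l)\,N_j(s-l).$$
By induction on $j$, and since $b^{2(k-1)}\ge1/\mathrm e$,
$$N_k(s)\ge\frac{\sigma^2\beta^{k-1}}{2\mathrm e}\,\mathbf P(\tau_1+\dots+\tau_{k-1}<s).$$

The sum of the $\tau_j$ has mean $\frac t4\sum_{l=1}^{k-1}R^{-l}\le t/12$. There are at least $t/3$ integers $s\in[t/4,3t/4]$. For each of them, the probability above is at least $2/3$ by Markov's inequality, and
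$$\big(1-(1-\alpha\mu_k)^{t-s+1}\big)^2\ge(1-\mathrm e^{-1/2})^2\ge0.15.$$

Finally, $P_kAe_{s-1}=0$, so $\mathbf E\|\Pi_k\zeta_s\|^2\ge\mathbf E\|P_k\zeta_s\|^2=N_k(s)$. Keep only block $k$ and these values of $s$ in (9). Since $1/\mu_k=\beta t$,
$$(t+1)^2\,\mathbf E\|\hat e_t\|_A^2\ge\frac t3\cdot0.15\cdot\beta t\cdot\frac{\sigma^2\beta^{k-1}}{2\mathrm e}\cdot\frac23=\frac{t^2\sigma^2\beta^k}{60\,\mathrm e}.$$
Part *ii)* follows, because $t\ge16$ and $60\,\mathrm e\,(17/16)^2<200$. ∎

### B.4 Proof of Corollary 4

For part *i)*, take $k=\lceil p\rceil$ and $t=\lfloor d^p\rfloor$. Since $p>k-1$, the second term in Theorem 3 *i)* tends to zero as $d\to\infty$. Since $0<p<k$, the quantity $(\alpha t/4k)^{1/k}$ tends to infinity and is $o(d)$. So Theorem 3 *ii)* applies for large $d$.

For part *ii)*, note that $\beta^q=\varepsilon$ and $\beta\le1/2$. With $k=\lceil q\rceil+4$ we have $11\beta^k\le11\varepsilon/16$. Theorem 3 *i)* then gives $T(\varepsilon)=O(d^{k-1})$, and $k-1\le q+4$.

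Now take $k=\lceil q\rceil-9$. If $k\le0$, the lower bound is trivial. Otherwise $\beta^k\ge256\varepsilon$, so part *i)* gives $T(\varepsilon)>\lfloor d^p\rfloor$ for each $p\in(k-1,k)$ and all large $d$. Let $p\uparrow k$. ∎

### B.5 Proof of Proposition 5

We follow the supermartingale method of Tropp [12]. It rests on the following consequence of Lieb's concavity theorem, stated in [12]: for a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,
$$\mathbf E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp\big(H+\log\mathbf E\exp X\big).$$

Let $S_t=\sum_{s\le t}x_sx_s^\top$. Since $\exp(-u)\le1-u/2$ on $[0,1]$,
$$\mathbf E[\exp(-x_sx_s^\top)\mid\mathcal F_{s-1}]\preceq I-A/2\preceq\exp(-A/2).$$
The matrix logarithm and the trace exponential are monotone. Hence $\operatorname{tr}\exp(sA/2-S_s)$ is a supermartingale with initial value $d$. By Markov's inequality, $G:=S_t+\rho I\succeq tA/2$ outside an event of probability at most $d\exp(-\rho)=1/(3t^2)$.

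With $N=\sum_{s\le t}\xi_sx_s$, we have $\tilde\theta_t-\theta_*=G^{-1}(N+\rho e_0)$ and $\mathbf E\|N\|_{A^{-1}}^2\le\sigma^2dt$. When $G\succeq tA/2$,
$$\|\tilde\theta_t-\theta_*\|_A^2\le\frac2t\|N+\rho e_0\|_{G^{-1}}^2\le\frac8{t^2}\|N\|_{A^{-1}}^2+\frac{4\rho}t\|e_0\|^2.$$
This event contributes at most $(8\sigma^2d+4\rho\|e_0\|^2)/t$.

In all cases $\|G^{-1}N\|^2\le t\sigma^2/(4\rho)$, by the singular value decomposition of the design matrix, and $\|\rho G^{-1}e_0\|\le\|e_0\|$. Since $A\preceq I$ and $\rho\ge1$, the exceptional event contributes at most $(\sigma^2+\|e_0\|^2)/t$. Adding the two contributions proves the claim. ∎

## C Proofs for Section 5

**Proof of Theorem 6.** Consider a horizon $t>27c_{\rm b}$ at which (6) holds. Let $r$ be a median of the weights, so that $\sum_{n\le r}w_n\ge1/2$ and $\sum_{n\ge r}w_n\ge1/2$. Put $\Gamma=\sum_{s=1}^r\alpha_s$ and $Q=\sum_{s=1}^r\alpha_s^2$.

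**The bias bound forces large stepsizes.** Take a noiseless i.i.d. instance with $\lambda_1=1/(3\max\{\Gamma,1\})$, and let $e_0=\|e_0\|u_1$. The first coordinate of $\bar\theta_t-\theta_*$ has mean
$$\|e_0\|\sum_nw_n\prod_{j\le n}(1-\alpha_j\lambda_1)\ge\frac{\|e_0\|}2(1-\lambda_1\Gamma)\ge\frac{\|e_0\|}3.$$
The mean squared error in the $A$-norm is therefore at least $\|e_0\|^2/(27\max\{\Gamma,1\})$. Letting $\|e_0\|\to\infty$ in (6) gives $\Gamma\ge t/(27c_{\rm b})$.

Set $\beta_0=1/(54c_{\rm b})$. Since $\Gamma\le t$, we have $\beta_0\le1/2$. By Cauchy–Schwarz,
$$Q\ge\Gamma^2/t\ge2\beta_0\Gamma\ge4\beta_0^2t.$$

**Large stepsizes force a large variance.** Fix $\kappa\in(0,1)$, and take $\omega$ and $L$ from Lemma 8. Choose the horizon $t$ so large that $4\beta_0^2t\ge L$ and $1/(2t)\le\omega^d$. Use the ladder instance with $\lambda_j=\omega^j$ for $j<d$ and $\lambda_d=1/(2t)$, and let $e_0=0$. The last coordinate of $\bar\theta_t-\theta_*$ equals
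$$\sum_{s=1}^t\alpha_sW_s\zeta_{s,d},\qquad W_s=\sum_{n\ge s}w_n\prod_{j=s+1}^n(1-\alpha_j\lambda_d).$$
Every product is at least $1-t\lambda_d=1/2$, so $W_s\ge1/4$ for $s\le r$. By martingale orthogonality, (10), and Lemma 8 with $i=d-1$ and $l=d$,
$$\mathbf E\|\bar\theta_t-\theta_*\|_A^2\ge\frac{(1-2\omega)\lambda_d}{16}\sum_{s\le r}\alpha_s^2g_d(s)\ge\frac{(1-2\omega)\kappa\sigma^2\beta_0^2}{16\,t}\,(1-\kappa^2\beta_0)^{-(d-1)}.$$
Compare this with (6), and let $\omega\to0$ and then $\kappa\to1$. We get
$$c_{\rm v}\ge\frac{\beta_0^2}{16}(1-\beta_0)^{-(d-1)}\ge\frac1{(216\,c_{\rm b})^2}\exp\Big(\frac{d-1}{54\,c_{\rm b}}\Big).$$

**Bounds on $C_*$.** Suppose that a rule achieves $(C,Cd)$. If $C>d$, the stated lower bound holds trivially. Otherwise the last display gives
$$\exp\Big(\frac{d-1}{54C}\Big)\le216^2C^3d\le216^2d^4,$$
which rearranges to the lower bound.

For the upper bound, let $\alpha=(\log d)/(2d)$. Since $-\log(1-\beta)\le2\beta$, we have $C_{\mathrm{FB}}\le d\exp(\alpha d)=d^{3/2}$. By (5), CALMS satisfies (6) for all $t\ge1$ with
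$$c_{\rm b}=\frac2\alpha=\frac{4d}{\log d},\qquad c_{\rm v}=2d^{3/2}\le\frac{4d}{\log d}\,d.\qquad∎$$
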